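# Variance Collapse and Replication at Finite Width in Conditional Diffusion Models with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional diffusion models can copy their training samples and lose diversity at new conditions. Kim and Lee (2026) explained both effects through the limiting one-step losses of a random-feature model, which they derived for isotropic Gaussian data under unproved equivalence assumptions. In this work, we prove such limits for all data satisfying a Poincaré inequality, with error $O(d^{-1/2})$ and with zero ridge allowed. We then pass from one denoising step to the whole sampler. An explicit recursion gives the error and variance of generated samples at both test and training conditions. It reveals a sharp threshold: without a ridge, the variance of generated samples collapses as the sampler approaches time zero precisely when the limiting ratio of width to sample size exceeds one. Above this threshold, the sampler returns a ridge regression of the data on the condition, with a ridge that does not depend on the width. If the condition is informative enough, it also copies the training sample at a training condition.

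## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are often used to sample a signal $x$ given side information $y$. When $y$ is continuous, the training set contains one $x_i$ for each $y_i$. The unrestricted minimizer of the denoising score matching (DSM) loss then reproduces $x_i$ at $y_i$ and is undetermined at every other condition (Baptista et al., 2025). What happens at a new condition therefore depends on the model class.

Kim and Lee (2026) study a random-feature network whose width $p$, sample size $n$ and dimension $d$ grow proportionally. Their main theorem gives limits for the training loss and for the parts of the test loss. It exhibits *malign generalization*, in which wider models improve the conditional mean but lose the variation around it. They also show that the one-step variance vanishes at infinite width.

Their theorem concerns expectations. It assumes Gaussian equivalence, the existence of trace limits, and the interchange of limits with derivatives. Its data are Gaussian with isotropic marginals, and other data are left as an open problem. Finally, it describes a single denoising step, so generated samples are studied only by simulation.

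This leaves two questions. (i) What are the limits for general data, and can they be proved? (ii) What does the sampler generate, and at what width is its diversity lost? We answer them as follows.

- Section 4.1 answers (i). It proves the limits for Lipschitz activations and for anisotropic, non-Gaussian data with nonlinear conditional means, with concentration, a rate, and zero ridge allowed.
- Section 4.2 extends the theorem to any fixed number of sampler steps, at test and training conditions.
- Section 4.3 answers (ii). The variance of generated samples collapses at every width ratio $p/n>1$, and at no ratio $p/n\le1$.
- Section 4.4 shows that, for informative conditions, the same threshold governs the copying of training samples.

### 1.1 Related work

**Memorization and generalization.** George et al. (2026) computed learning curves for unconditional DSM with random features. Later work treats training dynamics (Bonnaire et al., 2025), manifold data and rank constraints (George and Macris, 2026a,b), and finitely many noise draws (Urfin et al., 2026). These analyses are unconditional and work at a fixed diffusion time.

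The closest rigorous result is that of Latourelle-Vigeant et al. (2026), who treat unconditional kernel models on log-Sobolev data. They linearize the kernel operator and then the reverse process, whose paths stay nearly orthogonal to all training samples. Our effective kernel has the same form as theirs. Two further effects arise in our setting. At finite width, the nonlinear part of the network adds noise of leading order. At a training condition, the path has an overlap of order one with a training sample.

**Deterministic equivalents.** We condition on the data and use the independence of the neurons, following Louart et al. (2018); see also Chouard (2022). Jacot et al. (2020) showed that the mean random-feature predictor is a kernel predictor with an effective ridge. Kernel linearization goes back to El Karoui (2010).

## 2 Preliminaries

**Diffusion process.** At time $t>0$, write $a=e^{-t}$, $h=1-a^2$ and $x_t=ax+\sqrt h\,\epsilon$, where $\epsilon\sim\mathcal N(0,I_d)$. A learned score $\hat s$ defines the denoiser $\hat x=(x_t+h\hat s(x_t,y))/a$. Given scores $\hat s_k$ learned at times $t_k$, we consider samplers

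$$X_{k+1}=\alpha_kX_k+\gamma_k\hat s_k(X_k,y)+\sigma_k\xi_k,\qquad 0\le k<L,\tag{1}$$

where $X_0,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. This includes the Euler–Maruyama and ancestral samplers.

**Conditional score matching.** For i.i.d. pairs $(x_i,y_i)$, $i\le n$, and a fresh pair $(x,y)$, set

$$\mathcal L_{\rm train}=\frac1{nd}\sum_i\mathbb E_\epsilon\big\|\sqrt h\,\hat s(ax_i+\sqrt h\epsilon,y_i)+\epsilon\big\|^2,\qquad \mathcal L_{\rm test}=\frac1d\,\mathbb E\big\|\sqrt h\,\hat s(x_t,y)+\epsilon\big\|^2 .$$

In all quantities of interest, expectations hold the training set and the hidden weights fixed.

## 3 Problem setup

### 3.1 Data model

Let $z=(x,y)\in\mathbb R^d\times\mathbb R^{d_y}$ be centered, with $\mathbb E\|x\|^2=\mathbb E\|y\|^2=d$. We assume the Poincaré inequality

$$\operatorname{Var}F(z)\le C_{\rm P}\,\mathbb E\|\nabla F(z)\|^2\tag{2}$$

for locally Lipschitz $F$, with $C_{\rm P}$ independent of $d$. It holds for Gaussian vectors of bounded covariance and for their images under uniformly Lipschitz maps. In particular, it holds in the model of Kim and Lee, once their condition is multiplied by $\sqrt{d/d_y}$.

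Put $D=d+d_y$ and $\tau(A)=d^{-1}\operatorname{tr}A$. Let $Jz=x$, $I_x=J^\top J$, $I_y=I-I_x$ and $T=aI_x+I_y$. Define

$$\mathbf C=\mathbb E zz^\top,\qquad \widehat{\mathbf C}=\frac1n\sum_iz_iz_i^\top,\qquad \mathbf C_t=T\mathbf CT,\qquad\widehat{\mathbf C}_t=T\widehat{\mathbf C}T .$$

The network input $u=(x_t,y)$ has covariance $\Gamma=\mathbf C_t+hI_x$. With $\Sigma=\mathbb E\operatorname{Cov}(x\mid y)$, its residual and conditional-mean parts are

$$\Gamma_{\rm res}=J^\top(a^2\Sigma+hI)J,\qquad\Lambda=\Gamma-\Gamma_{\rm res}.$$

### 3.2 Random-feature model

The score is $\hat s(u)=p^{-1/2}\widehat A\,\varrho(Wu/\sqrt{2d})$. The matrix $W\in\mathbb R^{p\times D}$ has i.i.d. standard Gaussian entries. The matrix $\widehat A$ minimizes $\mathcal L_{\rm train}+h\lambda\|\bar A\|_F^2$, where $\bar A=\widehat A/\sqrt{dp}$ and $\lambda\ge0$ is fixed.

We let $d\to\infty$ while $\psi_n=n/d$, $\psi_p=p/d$ and $D/d$ stay in a compact subset of $(0,\infty)$. All scores in (1) use the same training set and independent hidden weights, as in the random-feature simulations of Kim and Lee.

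**Activation assumption.** The function $\varrho$ is Lipschitz and has mean zero under $\mathcal N(0,1)$. For a centered Gaussian pair $(G,G')$ with variances $q,q'$ and covariance $\kappa$, put

$$\mu_0(q)=\mathbb E\varrho(G),\qquad\mu_1(q)=\mathbb E\varrho'(G),\qquad\mathsf k(q,q',\kappa)=\mathbb E\varrho(G)\varrho(G'),$$

$$\mathsf n(q,q',\kappa)=\mathsf k(q,q',\kappa)-\mu_0(q)\mu_0(q')-\mu_1(q)\mu_1(q')\kappa .$$

For inputs $u,u'$, the notations $\mathsf k(u,u')$ and $\mathsf n(u,u')$ mean evaluation at $(\|u\|^2,\|u'\|^2,u\cdot u')/2d$. Set

$$\mu_1=\mu_1(1),\quad v^2=\mathsf n(1,1,1),\quad v_\ell^2=\mathsf n(1,1,1-h/2),\quad s^2=v^2-v_\ell^2,\quad v_y^2=\mathbb E\,\mathsf n(u,u').$$

In $v_y^2$, the two inputs share $y$ and are independent given $y$. We assume $\lambda+s^2>0$, which only excludes a linear activation with $\lambda=0$.

**Proof techniques.** Each neuron is a random function on the noised training set, and different neurons are independent. One leave-one-out lemma gives the mean and covariance of the network output at inputs independent of $W$. Applying the same lemma to the training samples removes the remaining randomness. Since $X_k$ is independent of the weights used at step $k$, the description can be iterated along (1).

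### 3.3 Quantities of interest

For one step we use the conditional-mean error, prediction variance and residual alignment of Kim and Lee:

$$\mathrm{ME}=\tfrac1d\mathbb E\big\|\mathbb E[\hat x-x\mid y]\big\|^2,\qquad \mathrm{PV}=\tfrac1d\mathbb E\big\|\hat x-\mathbb E[\hat x\mid y]\big\|^2,\qquad \mathrm{RA}=\tfrac1d\mathbb E\big[(x-\mathbb E[x\mid y])\cdot\hat x\big].$$

Their residual error equals $\tau(\Sigma)+\mathrm{PV}-2\mathrm{RA}$.

We run the sampler at the condition of a pair $z$. In the *test case*, $z$ is fresh and $\mathbf C_\star=\mathbf C$. In the *training case*, $z=z_i$ with $i$ uniform and $\mathbf C_\star=\widehat{\mathbf C}$. Write $|A|^2=\tau(A\mathbf C_\star A^\top)$, and define

$$\mathrm{GV}=\tfrac1d\mathbb E\big\|X_L-\mathbb E[X_L\mid y]\big\|^2,\qquad \mathrm{Dist}(B)=\tfrac1d\mathbb E\|X_L-Bz\|^2 .$$

The generated variance $\mathrm{GV}$ measures diversity. In the test case, the conditional-mean error of the samples is $\mathrm{Dist}(J)-\mathrm{GV}-\tau(\Sigma)$. In the training case, $\mathrm{Dist}(J)$ is the normalized mean squared distance to the training sample.

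## 4 Main results

We write $X=O_*(r)$ if, outside an event of probability at most $e^{-d^c}$, every $L^k$ norm of $X$ is at most $C_kr$. We write $X\approx X'$ if $X-X'=O_*(d^{-1/2})$. This implies that $X-X'\to0$ almost surely.

### 4.1 Training and test losses for general data

For $m,\rho>0$, put $b=\psi_pm\mu_1^2/2$, $Y=b\rho\,\mathbf C_t$ and $\bar N=(I+bhI_x+Y)^{-1}$.

**Lemma 4.1.** *The equations*

$$\psi_p=\psi_pm(\lambda+s^2+v_\ell^2\rho)+\tau(I-\bar N),\qquad \psi_n(1-\rho)=\psi_pm\rho v_\ell^2+\tau(\bar NY)\tag{3}$$

*have exactly one positive solution. It has $\rho\le1$ and stays in a compact subset of $(0,\infty)^2$. The symmetric matrix $H$ with entries*

$$H_{11}=\psi_p-\tau\big((I-\bar N)^2\big),\quad H_{12}=\psi_pm\rho v_\ell^2+\tau(\bar NY\bar N),\quad H_{22}=\psi_n-\tau\big((\bar NY)^2\big)$$

*satisfies $H\succeq\operatorname{diag}(\psi_pm(\lambda+s^2),\psi_n\rho)$. Hence $\bar\chi:=\det H/(\psi_pmH_{22})\ge\lambda+s^2$.*

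At this solution, define

$$\omega(A)=b\big(\tau(A\bar N^2),\,-\tau(A\bar NY\bar N)\big)^\top,\qquad\mathcal K(A)=b\,\tau(A\bar N),$$

$$\mathcal Q(A)=b^2\tau(I_x\bar NA\bar N)+\omega(I_x)^\top H^{-1}\omega(A),\qquad \mathcal W=\psi_pm\,[H^{-1}\omega(I_x)]_1 .$$

**Theorem 4.2 (Proportional limits).** *Under the assumptions of Section 3, for fixed $t>0$,*

$$\begin{aligned}
\|\bar A\|_F^2&\approx\mathcal W,\\
\mathcal L_{\rm train}&\approx1-h\mathcal K(I_x)-h\lambda\mathcal W,\\
\mathcal L_{\rm test}&\approx1-2h\mathcal K(I_x)+h\mathcal Q(\Gamma)+hv^2\mathcal W,\\
\mathrm{ME}&\approx a^{-2}h^2\big[\mathcal Q(\Lambda)+v_y^2\mathcal W\big],\\
\mathrm{PV}&\approx a^{-2}\big[\tau(\Gamma_{\rm res})-2h\mathcal K(\Gamma_{\rm res})+h^2\mathcal Q(\Gamma_{\rm res})+h^2(v^2-v_y^2)\mathcal W\big],\\
\mathrm{RA}&\approx\tau(\Sigma)-h\mathcal K(J^\top\Sigma J).
\end{aligned}$$

*The linear component $\hat s^{\rm lin}(u)=\mu_1\widehat AWu/\sqrt{2dp}$ obeys the last four formulas with the $\mathcal W$ terms deleted. The Jacobian $G_x$ of its denoiser in $x_t$ satisfies $a\tau(G_x)\approx1-h\mathcal K(I_x)$. If $\lambda>0$, no exceptional event is needed, so the formulas also hold in expectation.*

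In the model of Kim and Lee these are exactly their limits (Appendix B.6).

**Remark 4.3.** The two losses depend on the data law only through $\mathbf C$. The split into $\mathrm{ME}$ and $\mathrm{PV}$ is not determined even by $(\mathbf C,\Sigma)$. For example, let $x$ be standard Gaussian, and let $y$ list all $|x_j|$ and $|x_j+x_{j+1}|$, centered and rescaled. Then $y$ determines $x$ up to sign, so $v_y^2$ tends to the average of the two values $\mathsf n(1,1,(1\pm a^2)/2)$. The Gaussian law with the same $\mathbf C$ also has $\Sigma=I$, but gives $\mathsf n(1,1,1/2)$. By convexity, this is strictly smaller for nonlinear $\varrho$.

### 4.2 The full reverse process

In this section $\varrho$ is odd and $\mu_1\ne0$; an example is $\tanh$. At each time $t_k$, solve (3) and put

$$\rho_0=\frac1{1+\psi_pmv_\ell^2/\psi_n},\qquad N=(I+bhI_x+b\rho_0\widehat{\mathbf C}_t)^{-1},$$

$$\Xi=N\big(I+b\rho_0(1-\rho_0)\widehat{\mathbf C}_t\big)N,\qquad S=\frac b{\bar\chi}J\Xi J^\top .\tag{4}$$

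We describe $X_k$ by three matrices. Its linear part is $M_kz$. The matrix $\Omega_k$ describes noise shared by all runs at one condition, and $\Theta_k$ describes noise that differs between runs.

Start from $(M_0,\Omega_0,\Theta_0)=(0,0,I)$. At step $k$, with the index omitted, compute

$$R=J^\top M+I_y,\qquad q'=\tfrac12\big(|R|^2+\tau(\Omega)\big),\qquad q=q'+\tfrac12\tau(\Theta),\qquad g=\mu_1(q)/\mu_1 .$$

Set $\eta=0$ in the test case. In the training case, set $\eta=\mathsf n(q,1,\kappa_0)$ with $\kappa_0=\tau(R\widehat{\mathbf C}T)/2$. Then put

$$\theta=\frac{\psi_pm\rho_0\eta}{\psi_n},\qquad\tilde R=gR-\theta T,\qquad\zeta=\frac{b\rho_0}{\psi_n}\tau(TN\tilde R\mathbf C_\star),$$

$$\begin{aligned}
e&=\Big[\mathsf n(q,q,q')+\tfrac{\mu_1^2}2\tau\big(\Xi(\tilde R\mathbf C_\star\tilde R^\top+g^2J^\top\Omega J)\big)-\eta\big((1+\rho_0)\theta+2\rho_0\zeta\big)\Big]_+,\\
e'&=\mathsf n(q,q,q)-\mathsf n(q,q,q')+\tfrac{\mu_1^2g^2}2\tau(\Xi J^\top\Theta J).
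\end{aligned}$$

With $F=\alpha I-\gamma gbJNJ^\top$, the update is

$$M_+=\alpha M-\gamma bJN\tilde R,\qquad\Omega_+=F\Omega F+\gamma^2eS,\qquad\Theta_+=F\Theta F+\gamma^2e'S+\sigma^2I .\tag{5}$$

**Theorem 4.4 (Generated samples).** *Fix $L$, the times $t_k>0$ and the coefficients in (1). Let $B\in\mathbb R^{d\times D}$ have bounded operator norm; it may depend on the training set. In both the test case and the training case,*

$$\mathrm{GV}=\tau(\Theta_L)+o_{\mathbb P}(1),\qquad\mathrm{Dist}(B)=|M_L-B|^2+\tau(\Omega_L+\Theta_L)+o_{\mathbb P}(1).$$

The recursion uses the data only through $\mathbf C$ and $\widehat{\mathbf C}$. The gain $g$ corrects for states whose norm differs from that of the training inputs. The coefficient $\theta$ is the pull towards the training sample. The terms in $S$ are the noise due to finite width.

### 4.3 Variance collapse at finite width

Now let $\lambda=0$, and let $\varrho$ be odd, nondecreasing and not linear. We discretize the reverse SDE on a geometric grid:

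$$t_k=t_0(1-\delta)^k,\qquad\alpha_k=1+\delta t_k,\qquad\gamma_k=\sigma_k^2=2\delta t_k .\tag{6}$$

For $r>0$, let $B_rz=\widehat{\mathbf C}_{xy}(\widehat{\mathbf C}_{yy}+r)^{-1}y$ be the ridge regression of $x$ on $y$. Put $\lambda_\star=2v^2/(\psi_n\mu_1^2)$.

**Theorem 4.5 (Sharp threshold).** *Fix $t_0,c_0>0$. There are constants $\delta_0,c,C>0$ such that the following hold for every fixed $\delta\in(0,\delta_0]$ and $L$.*

*(a) If $p\le n$, then $\mathrm{GV}\ge c-o_{\mathbb P}(1)$ in both the test case and the training case.*

*(b) If $p\ge(1+c_0)n$, then in the test case*

$$\mathrm{GV}\le Ct_L^{\,c}+o_{\mathbb P}(1),\qquad\mathrm{Dist}(B_{\lambda_\star})\le C(t_L^{\,c}+\delta)+o_{\mathbb P}(1).$$

Kim and Lee obtain zero variance and the risk of ridge regression for one step as $\psi_p\to\infty$. For generated samples, any width ratio above one suffices. Moreover, the sample itself approaches the ridge prediction, and $\lambda_\star$ does not depend on $p$.

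The cause is the strength of the learned restoring force at small times. Above the threshold it is of order $1/t$, which is not integrable. At or below the threshold it is $O(t^{-1/2})$.

### 4.4 Replication at training conditions

**Theorem 4.6 (Replication).** *In the setting of Theorem 4.5, let $n\ge d$ and $p\ge(1+c_0)n$. There are $\varepsilon_0,\delta_0,c,C>0$, depending only on $\varrho,t_0,c_0,C_{\rm P}$ and the bound on $D/d$, with the following property. Suppose that a deterministic matrix $\mathsf B$ satisfies*

$$\tfrac1d\mathbb E\|x-\mathsf By\|^2+\tfrac1n\|\mathsf B\|_F^2\le\varepsilon_0 .\tag{7}$$

*Then, in the training case, $\mathrm{Dist}(J)\le C(t_L^{\,c}+\delta)+o_{\mathbb P}(1)$ for every fixed $\delta\in(0,\delta_0]$ and $L$.*

In the model of Kim and Lee, (7) holds when $(1+\mathrm{SNR})^{-1}+\psi_n^{-1}\le\varepsilon_0$, where SNR is their signal-to-noise ratio. Since $\mathrm{Dist}(J)\ge\mathrm{GV}$, Theorem 4.5(a) rules out exact replication for $p\le n$.

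## 5 Conclusion

We proved the proportional limits of conditional random-feature DSM for a broad class of data and extended them to the sampler. For generated samples, the loss of diversity becomes a sharp transition at $p=n$. For informative conditions, replication sets in at the same point.

**Limitations and future work.** First, we require a Lipschitz activation. Kim and Lee ask only for a Hermite expansion, but assume Gaussian equivalence. Our sampler results also require oddness and come without a rate.

Second, $d$ tends to infinity before the number of steps does.

Third, the hidden weights are independent across times. Shared weights and feature learning remain open, as does replication when (7) fails.

# Appendix

## A Notation and conventions

Constants $c,C$ do not depend on $d$, which is taken large. We write $(f\otimes f')\mathbf v=f\langle f',\mathbf v\rangle$. The notation in (4) is used for all activations. We need three standard facts.

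**(F1)** The Poincaré inequality passes to products with the same constant. It gives $\mathbb P(|F-\mathbb EF|>r)\le Ce^{-cr}$ for 1-Lipschitz $F$ (Ledoux, 2001). It also gives $\|F-\mathbb EF\|_{L^k}\le C_k\|\nabla F\|_{L^k}$ for $k=2^j$: apply it to $|F-\mathbb EF|^{k/2}$, use Hölder's inequality, and induct on $j$.

**(F2)** Let $X$ be a function of $O(d)$ independent variables. Suppose that for each variable, $X$ is within $O_*(r)$ of a function that does not involve it, with no exceptional event. Then $X-\mathbb EX=O_*(r\sqrt d)$, by Burkholder's inequality for the Doob martingale.

**(F3)** (Adamczak et al., 2011, Theorem 1.) Let $n\ge D$ independent vectors in $\mathbb R^D$ have one-dimensional marginals of bounded subexponential norm. Suppose their norms are all at most $C\sqrt D$ with probability at least $1-e^{-\sqrt D}$. Then their sample second-moment matrix is within $C'\sqrt{D/n}$ of its mean in operator norm, with probability at least $1-2e^{-c\sqrt D}$.

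Let $\mathcal G$ be the event

$$\|\widehat{\mathbf C}\|\le C_0,\qquad\frac1n\sum_i\Big[(\|x_i\|-\sqrt d)^2+(\|y_i\|-\sqrt d)^2\Big]\le C_0 .$$

For a suitable $C_0$, it has probability at least $1-Ce^{-c\sqrt d}$. The first bound follows from (F1) and (F3), after adding samples if $n<D$. For the second, the square root of the left side is an $n^{-1/2}$-Lipschitz function of the data with bounded mean. If $n\ge d$, then $C_0$ depends only on $C_{\rm P}$ and the bound on $D/d$.

Estimates involving the network are made on $\mathcal G$. Bounds of the form $O_*$ can be multiplied, averaged and conditioned, by the inequalities of Hölder, Minkowski and Jensen.

## B Proofs of the proportional limits

### B.1 Fixed-point equations and exact identities

**Proof of Lemma 4.1.** Consider

$$\Phi=\psi_p\big[m(\lambda+s^2+v_\ell^2\rho)-\log m\big]+\psi_n[\rho-\log\rho]+\tfrac1d\log\det(I+bhI_x+Y)$$

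as a function of $(\log m,\log\rho)$. By the Cauchy–Binet formula, the determinant is a polynomial in $m,\rho$ with nonnegative coefficients. Its logarithm is therefore convex in these coordinates, and it is nonnegative. Thus $\Phi$ is coercive, with Hessian at least $\operatorname{diag}(\psi_pm(\lambda+s^2),\psi_n\rho)$.

We have $\partial_{\log m}\bar N=\bar N^2-\bar N$ and $\partial_{\log\rho}\bar N=-\bar NY\bar N$. Hence (3) says that $\nabla\Phi=0$, and the Hessian there is $H$. Finally, $0\le\tau(I-\bar N)\le2b$ and $0\le\tau(\bar NY)\le2b\rho$. Inserting these in (3) gives $\lambda+s^2\le1/m\le\lambda+v^2+\mu_1^2$ and $c\le\rho\le1$. ∎

Let $\nu$ be the law of $(i,\epsilon)$, with $i$ uniform on $\{1,\dots,n\}$, and let $\mathcal H=L^2(\nu)$. Put $u_i(\epsilon)=Tz_i+\sqrt hJ^\top\epsilon$. The row $w_r$ of $W$ defines

$$\varphi_r(u)=\varrho(w_r\cdot u/\sqrt{2d}),\qquad f_r(i,\epsilon)=\varphi_r(u_i(\epsilon)).$$

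Let $\Psi:\mathcal H\to\mathbb R^p$ have rows $f_r$, and put $Q=(\Psi\Psi^*+\lambda)^{-1}$ and $P=I-\Psi^*Q\Psi$. Define the isometry $\mathcal V:\mathbb R^d\to\mathcal H$ by $(\mathcal V\mathbf v)(i,\epsilon)=\mathbf v\cdot\epsilon$. The normal equations give

$$\widehat A/\sqrt p=-h^{-1/2}\mathcal V^*\Psi^*Q,\qquad\mathcal L_{\rm train}=\tau(\mathcal V^*P\mathcal V)-h\lambda\|\bar A\|_F^2 .\tag{B.1}$$

**Lemma B.1.** *Suppose $\varrho$ is not linear. For data in $\mathcal G$, we have $\Psi\Psi^*\succeq cI$ and $\|W\|\le C\sqrt d$ with probability at least $1-Ce^{-cd^{1/5}}$ over $W$.*

*Proof.* Write $f_r(i,\epsilon)=\varrho(l_{ri}+\varsigma_r\hat w_r\cdot\epsilon)$, where $\hat w_r$ is the direction of $Jw_r$. Let $O_{rr'}=\hat w_r\cdot\hat w_{r'}$. With the stated probability, $\|W\|\le C\sqrt d$, all $\varsigma_r$ lie in $[\sqrt h/2,\sqrt h]$, and $|O_{rr'}|\le d^{-2/5}$ for $r\ne r'$. The Hermite expansion in $\epsilon$ gives

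$$\Psi\Psi^*=\frac1n\sum_i\sum_{j\ge0}D_{ij}O^{\circ j}D_{ij}.$$

Here $D_{ij}$ is diagonal and lists the $j$th normalized Hermite coefficients of the functions $\varrho(l_{ri}+\varsigma_r\,\cdot)$. Each entrywise power $O^{\circ j}$ is positive semidefinite. For $j\ge3$, Gershgorin's theorem gives $O^{\circ j}\succeq I/2$.

The sum $\sum_{j\ge3}(D_{ij})_{rr}^2$ is continuous in $(l_{ri},\varsigma_r)$. It is positive, because a Lipschitz quadratic polynomial is affine. Since $n^{-1}\sum_il_{ri}^2\le C$, for each $r$ at least half of the $l_{ri}$ lie in a fixed compact interval. The lower bound follows. ∎

**Reduction for $\lambda=0$.** On the event of Lemma B.1, changing the ridge from $0$ to $1/d$ changes $\Psi^*Q$ by $O(1/d)$ in operator norm, and both scores are $C$-Lipschitz. The one-step quantities thus change by $O(1/d)$, and the sampler quantities by $o(1)$. So we may train with ridge $1/d$, while keeping the solution of (3) at $\lambda=0$. This only adds errors $O(1/d)$ below.

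After this change, $\|Q\|\le d$ off the event of Lemma B.1. In all cases, therefore, $\|Q\|$ has bounded moments, uniformly over data in $\mathcal G$.

### B.2 A leave-one-out lemma

This lemma holds in any separable Hilbert space. Here $O_*$ has no exceptional event.

**Lemma B.2.** *Let $(f_r,\varphi_r,\varphi'_r)$, $r\le p\asymp d$, be i.i.d. copies of $(f,\varphi,\varphi')$, with scalar labels $\varphi,\varphi'=O_*(1)$. Let $f$ be a $Cd^{-1/2}$-Lipschitz function of a vector with bounded Poincaré constant. Suppose $K=\mathbb Ef\otimes f$ satisfies $\|K\|\le C/d$ and $\operatorname{tr}K\le C$. Define $\Psi,Q,P$ as above, with $0<\lambda\le C$, and suppose $\|Q\|=O_*(1)$.*

*Put $\beta=\Psi^*Q(\varphi_r)_r$ and $k=\mathbb E\varphi f$, and use primes for the second label. For $m\in[c,C]$, set*

$$\bar P=(I+pmK)^{-1},\qquad\bar\beta=pm\bar Pk,\qquad\chi=\lambda+\operatorname{tr}K\bar P^2,$$

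$$\mathsf e=\mathbb E(\varphi-\langle f,\bar\beta\rangle)(\varphi'-\langle f,\bar\beta'\rangle),\qquad\varepsilon=d^{-1/2}+\big|m(\lambda+\operatorname{tr}K\bar P)-1\big| .$$

*Then $\chi\ge c$. For deterministic unit vectors $\mathbf v$ and operators $A,B$ of norm $O(1)$ and rank $O(d)$:*

1. $\tau(AP)=\tau(A\bar P)+O_*(\varepsilon)$.
2. $\langle\mathbf v,\beta-\mathbb E\beta\rangle=O_*(1)$ *and* $\|\mathbb E\beta-\bar\beta\|\le C\sqrt d\,\varepsilon$.
3. $\frac1d\langle\beta',A\beta\rangle=\frac1d\langle\bar\beta',A\bar\beta\rangle+\frac{\mathsf e}\chi\tau(A(\bar P-\bar P^2))+O_*(\varepsilon)$.
4. $\tau(APBP)=\tau(A\bar PB\bar P)+\frac d{pm\chi}\tau(A(\bar P-\bar P^2))\,\tau(B(\bar P-\bar P^2))+O_*(\varepsilon)$.

*Proof.* **Concentration.** A superscript $(r)$ means that sample $r$ is removed. Interlacing gives $\|Q^{(r)}\|\le\|Q\|$, so $\|\beta\|$ and $\|\beta^{(r)}\|$ are $O_*(\sqrt d)$. Put $e_r=\varphi_r-\langle f_r,\beta^{(r)}\rangle$. Block inversion gives

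$$Q_{rr}^{-1}=\lambda+\langle f_r,P^{(r)}f_r\rangle,\qquad P=P^{(r)}-Q_{rr}P^{(r)}f_r\otimes P^{(r)}f_r,\qquad\beta=\beta^{(r)}+Q_{rr}e_rP^{(r)}f_r,\tag{B.2}$$

$$I-P=\sum_rQ_{rr}f_r\otimes P^{(r)}f_r,\qquad\beta=\sum_rQ_{rr}e_rf_r .\tag{B.3}$$

By (F1), $\|f\|=O_*(1)$, $\langle f,\mathbf v\rangle\approx0$, and $\langle f,Af\rangle\approx\operatorname{tr}AK$ for bounded $A$. In particular, $e_r=O_*(1)$.

For now, let $A$ be any trace-class operator of norm $O(1)$. By (B.2), removing a sample changes $\operatorname{tr}AP$ and $\langle\beta',A\beta\rangle$ by $O_*(1)$. It changes $\langle\mathbf v,\beta\rangle$ by $O_*(d^{-1/2})$. By (F2), the first two fluctuate by $O_*(\sqrt d)$ and the third by $O_*(1)$.

**Expectations.** First take $m=\hat m:=1/\mathbb EQ_{11}^{-1}$, which lies in $[c,C]$ by (B.2) and Jensen's inequality. Concentration with $A=dK$ gives $Q_{11}^{-1}\approx1/m$, and hence $Q_{11}\approx m$. In (B.3), replace $Q_{rr}$ by $m$, integrate over sample $r$, and then restore that sample. This gives

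$$\mathbb E\operatorname{tr}A(I-P)=pm\,\mathbb E\operatorname{tr}AKP+O(\sqrt d),\qquad\langle\mathbf v,\mathbb E\beta\rangle=pm\langle\mathbf v,k-K\mathbb E\beta\rangle+O(1).$$

Replacing $A$ by $A\bar P$ and $\mathbf v$ by $\bar P\mathbf v$ proves parts 1 and 2 with $\varepsilon=d^{-1/2}$. Taking $A=dK$ shows that $\hat m(\lambda+\operatorname{tr}K\bar P)=1+O(d^{-1/2})$.

Next, expand $\beta$ by (B.3) and $\beta'$ by (B.2). The same steps give

$$\mathbb E\langle\beta',A\beta\rangle=pm\,\mathbb E\langle\beta',A(k-K\beta)\rangle+pm^2\operatorname{tr}(\bar PAK)\,\mathbb Ee_1e_1'+O(\sqrt d).$$

Move the term in $K\beta$ to the left, replace $A$ by $A\bar P$, and use part 2:

$$\mathbb E\langle\beta',A\beta\rangle=\langle\bar\beta',A\bar\beta\rangle+m\operatorname{tr}\big(A(\bar P-\bar P^2)\big)\mathbb Ee_1e_1'+O(\sqrt d).\tag{B.4}$$

On the other hand,

$$\mathbb Ee_1e_1'=\mathbb E\varphi\varphi'-\langle k,\mathbb E\beta'\rangle-\langle k',\mathbb E\beta\rangle+\mathbb E\langle\beta',K\beta\rangle+O(1/d).$$

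By part 2 and (B.4) with $A=dK$, the right side is $\mathsf e+(1-m\chi)\mathbb Ee_1e_1'+O(d^{-1/2})$. Since $\bar P\succeq cI$, we have $\chi\ge c(\lambda+\operatorname{tr}K)\ge c/\hat m$. Therefore $\mathbb Ee_1e_1'=\mathsf e/(m\chi)+O(d^{-1/2})$, which proves part 3.

For the label $\varphi=\sqrt d\langle f,\mathbf v\rangle$, we have $\beta=\sqrt d(I-P)\mathbf v$ and $\bar\beta=\sqrt d(I-\bar P)\mathbf v$. Two such labels have $\mathsf e=\frac d{pm}\langle\mathbf v',(\bar P-\bar P^2)\mathbf v\rangle$. Parts 2 and 3 then evaluate $\langle P\mathbf v',AP\mathbf v\rangle$. Summing over the singular vectors of $B$ proves part 4.

**General $m$.** The function $m\mapsto m(\lambda+\operatorname{tr}K\bar P)$ has derivative $\chi$, which is at least $c$ on bounded intervals. Hence $|m-\hat m|\le C\varepsilon$. All normalized expressions in the statement are $C$-Lipschitz in $m$, which completes the proof. ∎

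### B.3 Reduction of the kernel operator

Let $\hat\mu_j(q)$ be the normalized Hermite coefficients of $\varrho(\sqrt q\,\cdot)$. Then

$$\mathsf n(q,q',\kappa)=\sum_{j\ge2}\hat\mu_j(q)\hat\mu_j(q')\big(\kappa/\sqrt{qq'}\big)^j,\qquad\sum_jj\hat\mu_j(q)^2\le Cq .$$

Thus $|\mathsf n|\le C\kappa^2/\sqrt{qq'}\le C|\kappa|$ and $|\partial_\kappa\mathsf n|\le C$. The function $\mu_1(\cdot)$ is bounded. Rescaling $G,G'$ to unit variance shows that $\mu_0,\mu_1,\mathsf k,\mathsf n$ are locally Lipschitz where $q,q'>0$.

Let $q_0,q_0'\in[1/4,C]$ with $\mu_0(q_0)=0$, and let $\kappa_0^2\le q_0q_0'$. It follows that

$$|\mathsf k(q,q',\kappa)-\mu_1(q_0)\mu_1\kappa|\le C\big(|q-q_0|+|\kappa|\big)\big(|q'-1|+|\kappa|\big),\tag{B.5}$$

$$|\mathsf k(q,q',\kappa)-\mu_1(q_0)\mu_1(q_0')\kappa-\mathsf n(q_0,q_0',\kappa_0)|\le C\big(|q-q_0|+|q'-q_0'|+|\kappa-\kappa_0|\big).\tag{B.6}$$

For (B.5), use $|\mu_0(q)\mu_0(q')|\le C|q-q_0||q'-1|$. Bound $|\mathsf n|$ by $C\kappa^2$ if $q\ge q_0/2$ and $q'\ge1/2$, and by $C|\kappa|$ otherwise. For (B.6) far from the reference point, bound the left side by $C(1+q+q')$.

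On $\mathcal G$, the neurons satisfy the hypotheses of Lemma B.2. Indeed, $w\mapsto f$ has Lipschitz constant at most $C\|\widehat{\mathbf C}_t+hI_x\|^{1/2}/\sqrt d$, and $\operatorname{tr}K\le C$. By the Gaussian Poincaré inequality, the covariance of $f$ has norm at most $C/d$. Since $\mu_0(1)=0$, the second condition in $\mathcal G$ gives

$$\|\mathbb Ef\|^2\le Cd^{-1}\mathbb E_\nu\big(\|u_i(\epsilon)\|-\sqrt{2d}\big)^2\le C/d .$$

Define $(\mathcal U\mathbf v)(i,\epsilon)=\mathbf v\cdot u_i(\epsilon)$. Let $\mathbf 1_i\in\mathcal H$ be the indicator of index $i$, and let $\Pi=n\sum_i\mathbf 1_i\otimes\mathbf 1_i$ be the projection onto functions of $i$. With $m$ from (3), set

$$\tilde K=\frac{\mu_1^2}{2d}\mathcal U\mathcal U^*+\frac{v_\ell^2}n\Pi,\qquad\tilde P=(I+pm\tilde K)^{-1}.$$

**Lemma B.3.** *We have $\|K-\tilde K\|_{\rm HS}=O_*(1/d)$ and $\operatorname{tr}K-\operatorname{tr}\tilde K\approx s^2$. Consequently, $\|\bar P-\tilde P\|_{\rm HS}=O_*(1)$ and*

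$$m\operatorname{tr}K\bar P\approx ms^2+\tau(I-\tilde P)/\psi_p,\qquad\tau\big((I-\bar P)^2\big)\approx\tau\big((I-\tilde P)^2\big).\tag{B.7}$$

*Proof.* The integral kernel of $K$ is $\mathsf k(u_i(\epsilon),u_j(\epsilon'))$. By (F1), its arguments are within $O_*(d^{-1/2})$ of $(1,1,0)$ if $i\ne j$, and of $(1,1,1-h/2)$ if $i=j$. By (B.5) and (B.6), the two kernels differ by $O_*(1/d)$ in the first case and by $O_*(d^{-1/2})$ in the second. The second case has measure $1/n$, which proves the first bound. Applying (B.6) at $(1,1,1)$ gives the difference of traces.

The resolvent identity gives the bound on $\bar P-\tilde P$. For (B.7), write $\operatorname{tr}K\bar P=\operatorname{tr}K-\operatorname{tr}K(I-\bar P)$, and likewise with tildes. The Hilbert–Schmidt norms of $K,\tilde K$ are $O(d^{-1/2})$, and those of $I-\bar P,I-\tilde P$ are $O(\sqrt d)$. The Cauchy–Schwarz inequality and $pm\tilde K\tilde P=I-\tilde P$ give both claims. ∎

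Put $\bar\rho=1-\rho_0$ and $P_0=I-\bar\rho\Pi$. Then $\tilde P^{-1}=P_0^{-1}+b\,\mathcal U\mathcal U^*$ and $\mathcal U^*P_0^j\mathcal U=\rho_0^j\widehat{\mathbf C}_t+hI_x$. Woodbury's identity gives

$$\tilde P=P_0-bP_0\mathcal UN\mathcal U^*P_0 .\tag{B.8}$$

Since $\mathcal V^*P_0\mathcal U=\sqrt hJ$ and $bN\mathcal U^*P_0^2\mathcal UN=N-\Xi$, we obtain

$$\mathcal V^*\tilde P\mathcal V=I-bhJNJ^\top,\qquad\mathcal V^*(\tilde P-\tilde P^2)\mathcal V=bhJ\Xi J^\top .\tag{B.9}$$

### B.4 Evaluation of the traces

**Lemma B.4.** *For deterministic $A,B\in\mathbb R^{D\times D}$ of bounded norm,*

$$\tau(AN)\approx\tau(A\bar N),\qquad b^2\tau(ANBN)\approx b^2\tau(A\bar NB\bar N)+\frac{\omega_2(A)\omega_2(B)}{H_{22}},$$

$$b\,\tau(A\Xi)\approx\omega_1(A)-\omega_2(A)H_{12}/H_{22}.$$

*Moreover, for the neurons, Lemma B.2 holds with $\varepsilon\approx0$ and $\chi\approx\bar\chi$.*

*Proof.* Put $A_0=I+bhI_x$, $A_1=I-\bar\rho A_0$, $\mathsf y(A)=\tau(A\bar NY\bar N)$ and $\pi_j=\tau((\bar NY)^j)$. The second equation in (3) reads $\psi_n-\pi_1=\psi_n\rho/\rho_0$.

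Apply Lemma B.2 to the $n$ vectors $(b\rho_0/n)^{1/2}A_0^{-1/2}Tz_i$, with ridge $1$ and with $\rho/\rho_0$ in place of $m$. The two resolvents are $A_0^{1/2}NA_0^{1/2}$ and $A_0^{1/2}\bar NA_0^{1/2}$. By the preceding equation, $\varepsilon=d^{-1/2}$ and the prefactor in part 4 is $1/H_{22}$. Parts 1 and 4 give

$$\tau(AN)\approx\tau(A\bar N),\qquad\tau(ANBN)\approx\tau(A\bar NB\bar N)+\mathsf y(A)\mathsf y(B)/H_{22}.\tag{B.10}$$

These are the first two claims. Next, $\bar\rho(\psi_n-\pi_1)=\psi_pm\rho v_\ell^2$ and $\mathsf y(A_0)=\pi_1-\pi_2$. Hence

$$H_{12}=\mathsf y(I)+\bar\rho(\psi_n-\pi_1),\qquad H_{22}=\psi_n-\pi_2,\qquad\mathsf y(A_1)=H_{12}-\bar\rho H_{22}.$$

The third claim now follows from $\Xi=\bar\rho N+NA_1N$ and $\bar\rho\bar N+\bar NA_1\bar N=\bar N^2+\bar\rho\bar NY\bar N$.

By (B.8) and $b\,\mathcal U^*P_0^2\mathcal U=\rho_0N^{-1}-A_1$,

$$\begin{aligned}\tau(I-\tilde P)&=\psi_n\bar\rho+\tau(\rho_0I-NA_1),\\ \tau\big((I-\tilde P)^2\big)&=\psi_n\bar\rho^2+2\bar\rho\rho_0\tau(I-NA_0)+\tau\big((\rho_0I-NA_1)^2\big).\end{aligned}$$

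Use (B.10) and $\rho_0I-\bar NA_1=I-\bar N-\bar\rho\bar NY$. By (3), the first line is $\approx\psi_p(1-m(\lambda+s^2))$. The second is, up to $O_*(d^{-1/2})$,

$$\psi_n\bar\rho^2+2\bar\rho\rho_0\pi_1+\tau\big((I-\bar N)^2\big)-2\bar\rho(\pi_1-\mathsf y(I))+\bar\rho^2\pi_2+\frac{(H_{12}-\bar\rho H_{22})^2}{H_{22}} .$$

This equals $\tau((I-\bar N)^2)+H_{12}^2/H_{22}=\psi_p(1-m\bar\chi)$.

For the neurons, (B.7) therefore gives $m(\lambda+\operatorname{tr}K\bar P)\approx1$. It also gives

$$m\chi=m(\lambda+\operatorname{tr}K\bar P)-\tau\big((I-\bar P)^2\big)/\psi_p\approx m\bar\chi .\qquad∎$$

### B.5 Output of the trained network

Let $u,u'$ be independent of $W$, with norms $O_*(\sqrt d)$. They may depend on the data, and they may coincide. Take an index $i$ and bounded scalars $g,\eta$, also independent of $W$. Put $\theta=\psi_pm\rho_0\eta/\psi_n$ and

$$\tilde u=gu-\theta Tz_i,\qquad\zeta_u=\frac{b\rho_0}nTz_i\cdot N\tilde u,\qquad k_u=\mathbb E_W\varphi_1(u)f_1,\qquad\tilde k_u=\frac{\mu_1^2g}{2d}\mathcal Uu+\eta\mathbf 1_i .$$

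By (B.8) and $\mathcal U^*\mathbf 1_i=Tz_i/n$,

$$\tilde\beta_u:=pm\tilde P\tilde k_u=bP_0\mathcal UN\tilde u+n\theta\mathbf 1_i .\tag{B.11}$$

We measure the linearization error by

$$\mathrm{Err}(u)=d\|k_u-\tilde k_u\|+d\|(K-\tilde K)\tilde\beta_u\| .$$

**Lemma B.5.** *Let $\hat s^\circ=\hat s-\mathbb E_W\hat s$. For unit vectors $\mathbf v$ and bounded matrices $A$ independent of $W$,*

$$\mathbf v\cdot\hat s^\circ(u)=O_*(1),\qquad\|\mathbb E_W\hat s(u)+bJN\tilde u\|\le O_*(1)+C\,\mathrm{Err}(u),$$

$$\tfrac1d\hat s^\circ(u')\cdot A\hat s^\circ(u)\approx\mathsf e(u,u')\,\tau(AS).$$

*Here $\mathsf e$ is a positive semidefinite kernel determined by the data, and $\mathsf e(u,u')=O_*(1)$. Up to an error $O_*(d^{-1/2})(\mathrm{Err}(u)+\mathrm{Err}(u'))$, it equals*

$$\mathsf k(u,u')-\frac{\mu_1^2g^2}{2d}u\cdot u'+\frac{\mu_1^2}{2d}\tilde u\cdot\Xi\tilde u'-\eta\big[(1+\rho_0)\theta+\rho_0(\zeta_u+\zeta_{u'})\big].\tag{B.12}$$

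*Proof.* Condition on everything except $W$, and apply Lemma B.2 with labels $\varphi_r(u),\varphi_r(u')$. Its conclusions are homogeneous in the labels, so factors $1+\|u\|/\sqrt d$ are harmless. By (B.1), $\hat s(u)=-h^{-1/2}\mathcal V^*\beta$. Parts 2 and 3, Lemmas B.3 and B.4, and (B.9) give the claims about $\hat s^\circ$, with the kernel $\mathsf e$ of Lemma B.2.

The identity

$$\bar\beta-\tilde\beta_u=pm\bar P\big[k_u-\tilde k_u-(K-\tilde K)\tilde\beta_u\big]$$

gives $\|\bar\beta-\tilde\beta_u\|\le C\,\mathrm{Err}(u)$. Since $\mathcal V^*\tilde\beta_u=b\sqrt hJN\tilde u$, the claim about the mean follows.

Finally, $\mathsf e=\mathsf k(u,u')-\langle k_u,\bar\beta'\rangle-\langle k_{u'},\bar\beta\rangle+\langle\bar\beta',K\bar\beta\rangle$. The vectors $k_u,\tilde k_u$ have norm $O_*(d^{-1/2})$, and $\bar\beta,\tilde\beta_u$ have norm $O_*(\sqrt d)$. Replacing each object by its version with a tilde thus costs the stated error. By (B.11),

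$$\mathcal U^*\tilde\beta_u=gu-N\tilde u,\qquad\langle\mathbf 1_j,\tilde\beta_u\rangle=\theta\,1_{\{j=i\}}+\frac{b\rho_0}nTz_j\cdot N\tilde u .$$

The terms in $\mathcal U$ sum to $\mu_1^2(N\tilde u\cdot N\tilde u'-g^2u\cdot u')/2d$. The terms in the indicators sum to

$$-\eta(2\theta+\zeta_u+\zeta_{u'})+v_\ell^2\theta(\theta+\zeta_u+\zeta_{u'})+\frac{v_\ell^2b^2\rho_0^2}n\tilde u\cdot N\widehat{\mathbf C}_tN\tilde u' .$$

Since $v_\ell^2\theta=\bar\rho\eta$ and $v_\ell^2b\rho_0/n=\bar\rho\mu_1^2/2d$, we obtain (B.12). ∎

### B.6 Proof of Theorem 4.2

**Weight norm and training loss.** In Lemma B.2, take $\varphi=\varphi'$ standard Gaussian and independent of $f$. Then $\bar\beta=0$ and $\mathsf e=1$, while (B.1) gives $\|\bar A\|_F^2=(hd)^{-1}\mathbb E_\varphi\|\mathcal V^*\beta\|^2$. Part 3, (B.9) and Lemmas B.3 and B.4 give $\|\bar A\|_F^2\approx\tau(S)\approx\mathcal W$. Part 1 and (B.1) then give the training loss.

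**Test quantities.** For a test input $u$, take $g=1$ and $\eta=0$. By (B.5) and (F1), $\|k_u-\tilde k_u\|=O_*(1/d)$. Given the data, the one-dimensional marginals of $u$ have bounded moments. Minkowski's inequality then gives $\|Au\|=O_*(\|A\|_{\rm HS})$ for any operator $A$ determined by the data. By Lemma B.3 and (B.11), $\mathrm{Err}(u)=O_*(1)$.

Lemma B.5 now has two consequences. First, for $\mathbf w\in\{\epsilon,\ x-\mathbb E[x\mid y]\}$,

$$\tfrac1d\mathbb E\,\mathbf w\cdot\hat s(u)\approx-b\,\tau\big(JN\,\mathbb Eu\mathbf w^\top\big).\tag{B.13}$$

The two cross moments are $\sqrt hJ^\top$ and $aJ^\top\Sigma$.

Second, let $u'$ share $y$ with $u$ and be independent of $u$ given $y$. Then $\mathbb Euu'^\top=\Lambda$ and $\mathsf k(u,u')-\mu_1^2u\cdot u'/2d\approx\mathsf n(u,u')$. Therefore

$$\tfrac1d\mathbb E\big\|\mathbb E[\hat s\mid y]\big\|^2\approx b^2\tau(I_xN\Lambda N)+\frac{b\tau(\Lambda\Xi)\,b\tau(I_x\Xi)}{\psi_pm\bar\chi}+v_y^2\tau(S)\approx\mathcal Q(\Lambda)+v_y^2\mathcal W .$$

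The last step uses Lemma B.4 and the Schur complement formula for $H^{-1}$. Taking $u'=u$ instead gives $\frac1d\mathbb E\|\hat s\|^2\approx\mathcal Q(\Gamma)+v^2\mathcal W$. Expanding squares, with $\hat x-x=(\sqrt h\epsilon+h\hat s)/a$, gives the four test formulas.

**Linear component.** Use the labels $\mu_1w_r\cdot u/\sqrt{2d}$ in the proof of Lemma B.5. Then $\mathsf k(u,u')$ is replaced by $\mu_1^2u\cdot u'/2d$, and

$$k_u(j,\epsilon)=\mu_1\,\mu_1\big(\|u_j(\epsilon)\|^2/2d\big)\,\frac{u\cdot u_j(\epsilon)}{2d}.$$

Again $\mathrm{Err}(u)=O_*(1)$, so the same formulas hold without $v^2$ and $v_y^2$. Also, $a\tau(G_x)=1+\sqrt h\,d^{-1}\mathbb E\,\epsilon\cdot\hat s^{\rm lin}$, which (B.13) evaluates.

If $\lambda>0$, then $\|\Psi^*Q\|\le\lambda^{-1/2}$. All quantities then have bounded moments, so the complement of $\mathcal G$ contributes negligibly. ∎

**Comparison with Kim and Lee.** Add $bB$ inside the determinant in $\Phi$, with $\mu_1^2B=q_{\rm m}\Lambda+q_{\rm r}\Gamma_{\rm res}$. The equations $\nabla\Phi=0$ are then their fixed-point equations at spectral parameter $-\lambda$. Their trace functions satisfy $\mu_1^2\overline K=\mathcal K(I_x)$ and $\mu_1^2\overline K_\Sigma=\mathcal K(J^\top\Sigma J)$.

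The gradient of $\mathcal K(A)$ in $(\log m,\log\rho)$ is $\omega(A)$. The derivatives of $\nabla\Phi$ in $\lambda$ and in the direction $B$ are $(\psi_pm,0)^\top$ and $\omega(B)$. Implicit differentiation gives

$$\mathcal W=-\mu_1^2\partial_\lambda\overline K,\qquad\mathcal Q(\Lambda)=-\mu_1^4\partial_{q_{\rm m}}\overline K,\qquad\mathcal Q(\Gamma_{\rm res})=-\mu_1^4\partial_{q_{\rm r}}\overline K .$$

In their model $u\cdot u'/2d$ concentrates, so our $v_y^2$ converges to theirs. Thus the formulas agree.

## C The reverse process: proof of Theorem 4.4

Work on $\mathcal G$. By induction, all matrices and scalars in (5) are bounded, and $\Omega,\Theta\succeq0$. Here $e'\ge0$ because $\mathsf n(q,q,\cdot)$ is nondecreasing on $[0,q]$. On $\mathcal G$, the traces $\tau(I_x\widehat{\mathbf C})$ and $\tau(I_y\widehat{\mathbf C})$ are $1+O(d^{-1/2})$. Hence $q\ge1/4$ and $\kappa_0^2\le q\,\tau(\widehat{\mathbf C}_t)/2\le q$, so the recursion is well defined.

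Call a matrix *admissible* if it is a linear combination, with bounded data-dependent coefficients, of boundedly many products of bounded length in $I_x$ and the matrices $N$ at the times $t_k$. The matrices $T,\Xi,R,\tilde R$ are admissible. In the test case, a restriction $j\ne i$ below is void.

**Lemma C.1.** *For admissible $A$,*

$$\tfrac1dz\cdot Az=\tau(A\mathbf C_\star)+o_{\mathbb P}(1),\qquad\max_{j\ne i}\tfrac1d|z_j\cdot Az|=o_{\mathbb P}(1).$$

*Proof.* For fresh $z$, apply (F1) given the data and take a union bound.

In the training case it suffices to treat one product $A$. Let $\mathbf Z$ be the data matrix, and let $E_{jl}=z_j\cdot Az_l/d$. The scalars in $N$ are deterministic and $\|N\|\le1$. So the gradient of $E_{jl}$ in $\mathbf Z$ has norm at most $Cd^{-1/2}(1+\|\mathbf Z\|/\sqrt d)^3$. By (F1) and (F3), $\|\mathbf Z\|/\sqrt d$ has bounded moments. Hence $E_{jl}\approx\mathbb EE_{jl}$ by (F1).

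By exchangeability, the diagonal means agree. Since $n^{-1}\sum_jE_{jj}=\tau(A\widehat{\mathbf C})$, the first claim follows. The off-diagonal means also agree, and $(n-1)(\mathbb EE_{21})^2\le\mathbb E\sum_jE_{j1}^2\le C$. A union bound gives the second claim. ∎

Let $X,X'$ be two runs with the same condition and networks but independent sampler noise. Write $Z=X_k-M_kz$ and $Z'=X'_k-M_kz$. We prove two statements by induction on $k$.

**(H1)** We have $Z=Z^\circ+o_{\mathbb P}(\sqrt d)$ in norm. Given data in $\mathcal G$ and a pair $z$ with $\|z\|\le C\sqrt d$, all one-dimensional marginals of $Z^\circ$ have uniformly bounded moments.

**(H2)** For every bounded matrix $A$ determined by the data,

$$\tfrac1dZ\cdot AZ=\tau(A(\Omega+\Theta))+o_{\mathbb P}(1),\qquad\tfrac1dZ\cdot AZ'=\tau(A\Omega)+o_{\mathbb P}(1).$$

Both hold at $k=0$. Assume them at step $k$. The inputs $u=Rz+J^\top Z$ and $u'=Rz+J^\top Z'$ are independent of the weights $W$ of this step. Their norms are $O_*(\sqrt d)$, by induction from $\|\hat s(u)\|\le h^{-1/2}\|Q\|^{1/2}\|\varphi(u)\|$. We apply Lemma B.5 with the values $g,\eta$ of the recursion, so that $\tilde u=\tilde Rz+gJ^\top Z$.

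**Overlaps.** By (H1), normalized cross terms between $z$ and $Z$ vanish. By Lemma C.1 and (H2), the following hold up to $o_{\mathbb P}(1)$:

$$\frac{\|u\|^2}{2d}=q,\qquad\frac{u\cdot u'}{2d}=q',\qquad\frac{\tilde u\cdot\Xi\tilde u'}d=\tau\big(\Xi(\tilde R\mathbf C_\star\tilde R^\top+g^2J^\top\Omega J)\big).\tag{C.1}$$

For $\tilde u\cdot\Xi\tilde u$, replace $\Omega$ by $\Omega+\Theta$. In the training case we also have $u\cdot Tz_i/2d=\kappa_0+o_{\mathbb P}(1)$ and $\zeta_u=\zeta+o_{\mathbb P}(1)$. Since $\|z_j\|\le C\sqrt d$ on $\mathcal G$, Lemma C.1, (H1) and a union bound give

$$\max_{j\ne i}\tfrac1d|u\cdot Tz_j|=o_{\mathbb P}(1).\tag{C.2}$$

**Linearization error.** Put $q_j=\|u_j(\epsilon)\|^2/2d$ and $\kappa_j=u\cdot u_j(\epsilon)/2d$. Oddness gives $\mu_0\equiv0$, so (B.5) applies with $q_0=q$. The indices $j\ne i$ thus contribute to $\|k_u-\tilde k_u\|^2$ at most

$$o_{\mathbb P}(1)\,\mathbb E_\nu\big[(q_j-1)^2+\kappa_j^2\big]+C\,\mathbb E_\nu\big[(q_j-1)^4+1_{\{j\ne i\}}\kappa_j^4\big].$$

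The first expectation is $O_{\mathbb P}(1/d)$, by (F1) and $\|\widehat{\mathbf C}\|\le C_0$. The second is $o_{\mathbb P}(1/d)$, by the same bounds and (C.2). The index $i$ has weight $1/n$, so by (B.6) it also contributes $o_{\mathbb P}(1/d)$.

Next, by (B.11) and (H1),

$$\tilde\beta_u=bP_0\mathcal UN(\tilde Rz+gJ^\top Z^\circ)+n\theta\mathbf 1_i+o_{\mathbb P}(\sqrt d).$$

Condition on the data and restrict to $\|z\|\le C\sqrt d$. Each of $z$, $Z^\circ$ and $n\mathbf 1_i$ then has a second-moment operator of bounded norm; for $n\mathbf 1_i$ it is at most $\Pi$. Hence

$$\|(K-\tilde K)\tilde\beta_u\|\le O_{\mathbb P}(1)\|K-\tilde K\|_{\rm HS}+o_{\mathbb P}(d^{-1/2}).$$

By Lemma B.3, we conclude that $\mathrm{Err}(u)=o_{\mathbb P}(\sqrt d)$.

**Update.** Let $\tilde e$ be the bracket in the definition of $e$. By (B.12), (B.6) and (C.1),

$$\mathsf e(u,u')=\tilde e+o_{\mathbb P}(1),\qquad\mathsf e(u,u)=\tilde e+e'+o_{\mathbb P}(1).$$

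The two runs are i.i.d. given $z$, the data and the earlier networks. Since $\mathsf e$ is positive semidefinite, the conditional mean of $\mathsf e(u,u')$ is nonnegative. Its moments are bounded, so $\tilde e\ge-o_{\mathbb P}(1)$ and $e=\tilde e+o_{\mathbb P}(1)$.

By the formula for the mean in Lemma B.5, step (1) becomes

$$X_{k+1}-M_+z=FZ+\gamma\hat s^\circ(u)+\sigma\xi+o_{\mathbb P}(\sqrt d).$$

So (H1) holds with $Z_+^\circ=FZ^\circ+\gamma\hat s^\circ(u)+\sigma\xi$, by part 2 of Lemma B.2. The vectors $Z,Z',\xi,\xi'$ are independent of $W$, so their normalized cross terms with $\hat s^\circ$ vanish. The quadratic formula of Lemma B.5 and Gaussian concentration then give (H2) with the matrices in (5). This completes the induction.

**Conclusion.** At $k=L$, (H1) and (H2) give

$$\tfrac1{2d}\|X_L-X_L'\|^2=\tau(\Theta_L)+o_{\mathbb P}(1),$$

$$\tfrac1d\|X_L-Bz\|^2=\tfrac1d\|(M_L-B)z\|^2+\tau(\Omega_L+\Theta_L)+o_{\mathbb P}(1).$$

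The errors have bounded second moments on $\mathcal G$, so they vanish in $L^1$ there. Averaging over $z$ and the sampler noise proves the theorem. ∎

## D The threshold: proofs of Theorems 4.5 and 4.6

By Theorem 4.4, it suffices to bound the recursion (5) on $\mathcal G$. In this appendix, constants do not depend on $t\le t_0$, $\delta$ or $L$. We take $\delta_0\le1/2$ small.

The Hermite series of $\mathsf n$ gives $v^2h/2\le s^2\le Ch$ and $v_\ell^2\ge\mathsf n(1,1,1/2)>0$. Also $h\asymp t$. Since $\varrho$ is nondecreasing and nonconstant, $g$ is a positive, continuous and bounded function of $q$. Subtracting the two equations in (3) gives

$$\psi_p-\psi_n(1-\rho)=\psi_pms^2+bh\,\tau(I_x\bar N).\tag{D.1}$$

Write $N_x=bJNJ^\top$, so that $F=(1+\delta t)I-2\delta tgN_x$.

### D.1 At or below the threshold

If $p\le n$, then (D.1) gives $\psi_pms^2\le\psi_n\rho$. The first equation in (3) gives $mv^2\rho\le1$. Together they imply $m\le Ct^{-1/2}$, and so $F\succeq(1-C\delta\sqrt t)I$.

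We have $\Theta_+\succeq F\Theta F$ and $\sum_k\delta\sqrt{t_k}\le2\sqrt{t_0}$. Therefore

$$\tau(\Theta_L)\ge\prod_k(1-C\delta\sqrt{t_k})^2\ge c .$$

This proves Theorem 4.5(a).

### D.2 Above the threshold

Let $p\ge(1+c_0)n$. By (D.1), $1-n/p\le m(s^2+\mu_1^2h/2)$. Hence $m\ge c/t$, $\rho_0\le Ct$ and $1/b\le Ct/\psi_p$.

We have $I+bhI_x\preceq N^{-1}\preceq(1+bh+b\rho_0C_0)I$, as well as $\Xi\preceq N$ and $\bar\chi\ge s^2$. It follows that

$$\frac ctI\preceq N_x\preceq\frac CtI,\qquad\|S\|\le\frac C{t^2},\qquad\|F\|\le1+\delta t-cg\delta .\tag{D.2}$$

Block inversion of $N^{-1}$ gives

$$bJN=N_x(J-aB_{\lambda_t}),\qquad\lambda_t=\frac1{b\rho_0}=\frac1b+\frac{2v_\ell^2}{\psi_n\mu_1^2}.\tag{D.3}$$

In particular, $\lambda_t\asymp1/\psi_n$ and $|\lambda_t-\lambda_\star|\le Ct/\psi_n$. If $n\ge d$, none of these constants depends on upper bounds for $\psi_n$ or $\psi_p$.

Put $\Delta=M-B_{\lambda_\star}$ in the test case and $\Delta=M-J$ in the training case. In both cases let

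$$\mathcal E=|\Delta|^2+\tau(\Omega+\Theta).$$

Then $q\le C(1+\mathcal E)$. The quantities $|\eta|$, $|\theta|$ and $|\tilde R|$ are at most $C(1+\sqrt{\mathcal E})$, because $\theta=(1-\rho_0)\eta/v_\ell^2$. So is $|\zeta|$, because $b\rho_0/\psi_n\le C$. Hence

$$e+e'\le C(1+\mathcal E),\qquad e'\le C\tau(\Theta),\tag{D.4}$$

where the second bound uses $|\partial_\kappa\mathsf n|\le C$.

**Test case.** By (5) and (D.3),

$$\Delta_+=F\Delta+\delta tB_{\lambda_\star}+2\delta tgN_x(aB_{\lambda_t}-B_{\lambda_\star}).$$

Since $\|aB_{\lambda_t}-B_{\lambda_\star}\|\le Ct$, we obtain $|\Delta_+|\le\|F\|\,|\Delta|+C\delta t$.

**Training case.** Here

$$\Delta_+=F\Delta+\delta tJ-2\delta tN_x\big[g(1-a)J+a(g-\theta)(J-B_{\lambda_t})\big].$$

Optimality of ridge regression, (7) and the law of large numbers give

$$|J-B_{\lambda_t}|^2\le\frac1{nd}\sum_i\|x_i-\mathsf By_i\|^2+\frac{\lambda_t}d\|\mathsf B\|_F^2\le C\varepsilon_0$$

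with probability tending to one.

For $d$ large in terms of $t_L$, both $|\sqrt q-1|$ and $|\kappa_0-1|$ are at most $C(\sqrt{\mathcal E}+t)$. Therefore $|g-\theta|\le C(\sqrt{\mathcal E}+t)$. When $\sqrt{\mathcal E}+t$ is small, this follows from $\rho_0\le Ct$ and the local Lipschitz bounds for $\mu_1(\cdot)$ and $\mathsf n$. Otherwise it follows from $|\eta|\le C|\kappa_0|$. Taking $\varepsilon_0\le1$, we get

$$|\Delta_+|\le\|F\|\,|\Delta|+C\delta t+C\delta\sqrt{\varepsilon_0\mathcal E}.$$

The constants in this case depend only on the parameters listed in Theorem 4.6.

**Contraction.** Set $\varepsilon_0=0$ in the test case. Combining the bounds on $|\Delta_+|$ with (D.2) and (D.4) gives, in both cases,

$$\mathcal E_{k+1}\le\big(1-cg_k\delta+C_1\delta\sqrt{\varepsilon_0}\big)\mathcal E_k+C_1\delta(t_k+\delta)(1+\mathcal E_k).\tag{D.5}$$

We first show that $\mathcal E_k$ stays bounded. Choose a constant $\bar{\mathcal E}_0\ge\max(1,\mathcal E_0)$ and put $\bar{\mathcal E}_{k+1}=(1+2C_1\delta t_k)\bar{\mathcal E}_k$. Since $\sum_k\delta t_k\le t_0$, this sequence is at most $\bar{\mathcal E}_0e^{2C_1t_0}$. Let $g_\star>0$ be the minimum of $g$ over the corresponding compact range of $q$.

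Choose $\delta_0$ and $\varepsilon_0$ so that $2C_1\delta_0+C_1\sqrt{\varepsilon_0}\le cg_\star/2$. If $\mathcal E_k\le\bar{\mathcal E}_k$, then $g_k\ge g_\star$, and (D.5) gives $\mathcal E_{k+1}\le\bar{\mathcal E}_{k+1}$. So both bounds hold at every step.

After decreasing $\delta_0$ if necessary, (D.2), (D.4) and (D.5) give a constant $c_1\in(0,1/3]$ with

$$\mathcal E_{k+1}\le(1-3c_1\delta)\mathcal E_k+C\delta(t_k+\delta),\qquad\tau(\Theta_{k+1})\le(1-3c_1\delta)\tau(\Theta_k)+C\delta t_k .$$

Since $t_{k+1}^{c_1}\ge(1-2c_1\delta)t_k^{c_1}$ and $t_k\le Ct_k^{c_1}$, induction with a large enough $C'$ yields

$$\mathcal E_k\le C'(t_k^{c_1}+\delta),\qquad\tau(\Theta_k)\le C't_k^{c_1}.$$

Theorem 4.4 with $B=B_{\lambda_\star}$ now proves Theorem 4.5(b). With $B=J$, it proves Theorem 4.6. ∎
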